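# The Dilworth Truncation of Degree Sequences and Connected Orientations of Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $J(G)$ be the set of in-degree vectors of the orientations of a signed graph $G$. When all edges are negative, these are the degree sequences of the subgraphs of $G$. We study the $k$-th Dilworth truncation of this discrete set,

$$J_k(G)=\{y \mid y+u_1+\cdots+u_k\in J(G)\text{ for all signed unit vectors }u_1,\dots,u_k\}.$$

For $k\ge1$ and $(k+1)$-edge-connected $G$ we prove that $J_k(G)$ is either empty or a jump system represented by a skew-symmetric matrix. The same truncation of an arbitrary jump system need not be a jump system. As a consequence, a minimum-cost $k$-connected orientation of a $(k+1)$-edge-connected signed graph, with bounds on the in-degrees, can be found by a randomized algorithm in time polynomial in the size of the graph and the largest absolute integer cost. Connectivity is measured by directed trails with respect to a root. The problem extends minimum-cost $k$-arc-connected orientation to the setting of non-bipartite matching. For $k=1$ without degree bounds, no assumption on the graph is needed. We also show that every $2k$-edge-connected signed graph has a $k$-connected orientation.

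**Key words:** *Dilworth truncation, bisubmodular functions, jump systems, bidirected graphs, graph orientations*

**Mathematics Subject Classification:** *90C27, 05B35, 05C22, 05C70*

## 1 Introduction

Bisubmodular functions provide a common language for submodular flows and matchings. They define Qi's directed submodular flows [18], and they describe the degree-sequence polyhedra of Cunningham and Green-Krótki [4]. Fujishige and Patkar [10] proved that box convolution and Dilworth truncation preserve bisubmodularity.

For ordinary graphs, truncation leads from the in-degree vectors of all orientations to those of the $k$-arc-connected ones. Together with integral intersection, it accounts for the theorems of Nash-Williams [17] and Lucchesi and Younger [16], and for the minimum-cost orientation algorithm of Frank [7] (see also [5, 9]). Two obstacles prevent the same use of the bisubmodular truncation. First, degree sequences do not fill their polyhedron, because of Tutte's odd components [20]. Second, finding an integer point in two bisubmodular polyhedra includes the general matroid parity problem (see [2]).

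We overcome both obstacles for signed graphs by truncating the set of degree sequences itself. Our main result is Theorem 4.5: for a $(k+1)$-edge-connected signed graph and $k\geq 1$, the $k$-th truncation is empty or a linearly representable jump system. Linear delta-matroid intersection then solves the associated integer flow problem (Theorem 5.1). That problem includes minimum-cost $k$-arc-connected orientation and, for $k=0$, weighted matching. Our algorithm is randomized, and its running time is polynomial in the magnitude of the costs, so it does not improve on the known algorithms for those two special cases.

The closest earlier results are the following.

- Lovász [14] realized the Dilworth truncation of a linear polymatroid by a generic hyperplane section. Our construction is an orthogonal version of his. Here the generic vector must satisfy quadratic equations, and the main difficulty is to show that one irreducible family of solutions serves all truncated degree sequences.
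- Szegedy and Szegedy [19], following Frank [8], obtained a representable delta-matroid from the contractions that make a graph factor-critical. This is the nearest precedent for $k=1$.
- The linear representation of the untruncated degree sequences is known (see [13]).
- Kita [12] developed a connectivity theory for bidirected graphs based on directed trails.

The idea of expressing $k$-fold connectivity by a generic $k$-dimensional kernel comes from Lovász, Saks and Schrijver [15]. We know of no earlier exchange theorem for the $k$-fold truncation, or algorithm for minimum-cost $k$-connected orientation, for general signed graphs.

Section 2 fixes the terminology. Section 3 relates Tutte's barriers to kernel vectors. Section 4 proves the main theorem, and Section 5 applies it to orientations.

## 2 Basic Definitions

A *signed graph* $G=(V,E)$ is a graph whose edges are declared positive or negative. Loops and parallel edges are allowed. A graph with one vertex counts as $\lambda$-edge-connected for every $\lambda$. Each edge is a pair of half-edges. Let $H$ be the set of half-edges, let $H_v$ be the set of those at $v$, and put $d(v)=|H_v|$.

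For $X\subseteq H$ put $\rho_X(v)=|X\cap H_v|$. An edge $e$ is *legal* in $X$ if it is positive and $|X\cap e|$ is odd, or if it is negative and $|X\cap e|$ is even. We call $X$ an *orientation* if all edges are legal. The half-edges in $X$ then point into their vertices, so that $X$ is a bidirected graph in the sense of [6]. Define

$$J(G)=\{\rho_X\mid X\text{ is an orientation of }G\}.\tag{2.1}$$

A *direction at $v$* is one of the vectors $\pm\chi_v$, where $\chi_v$ is the unit vector of $v$. For $k\ge0$ define

$$J_k(G)=\{y\in\mathbb Z^V\mid y+u_1+\cdots+u_k\in J(G)\text{ for all directions }u_1,\dots,u_k\}.\tag{2.2}$$

Let $\pi(y)$ be the parity of $y(V)$ plus the number of positive edges. The number of illegal edges in any $X\subseteq H$ has parity $\pi(\rho_X)$.

A *barrier* is a pair $A=(S,T)$ of disjoint subsets of $V$ whose *support* $S\cup T$ is nonempty. We also regard $A$ as the set of directions $\{\chi_v\mid v\in S\}\cup\{-\chi_v\mid v\in T\}$, and we write $y(A)=y(S)-y(T)$. Let $i(A)$ be the number of edges with both ends in $S\cup T$ that are illegal in $\bigcup_{v\in S}H_v$. Put

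$$f(A)=d(S)-i(A).\tag{2.3}$$

This is the maximum of $y(A)$ over $J(G)$, so $f$ is the bisubmodular function of the convex hull of $J(G)$.

The *components of $A$* are the vertex sets of the components of $G-(S\cup T)$. For such a set $C$, add $y(C)$, the number of edges between $C$ and $S$, and the number of positive edges with an end in $C$. We call $C$ *odd* or *even at $y$* according to the parity of this sum. Let $o_y(A)$ be the number of components odd at $y$, and define

$$\delta_y(A)=f(A)-y(A)-o_y(A).\tag{2.4}$$

A direction is *harmful for $A$ at $y$* if it belongs to $A$ or its vertex lies in a component even at $y$.

**Lemma 2.1.** *Let $A$ be a barrier and $y\in\mathbb Z^V$.*

*(a) We have $\delta_{y+u}(A)=\delta_y(A)-1$ if the direction $u$ is harmful for $A$ at $y$, and $\delta_{y+u}(A)=\delta_y(A)+1$ otherwise.*

*(b) The parity of $\delta_y(A)$ is $\pi(y)$. If $y\in J(G)$, then $\delta_y(A)\ge0$.*

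*Proof.* Part (a) follows from (2.4). For (b), first let $y=\rho_X$ for an orientation $X$. Insert into $X$ all half-edges at $S$ and remove all half-edges at $T$. This takes $f(A)+i(A)-y(A)$ changes, each of which alters the legality of one edge. Afterwards $i(A)$ edges inside $S\cup T$ are illegal. The number of illegal edges meeting a component is odd exactly when that component is odd. Hence $\delta_y(A)$ is nonnegative and even. The parity statement for arbitrary $y$ follows from (a). □

Define

$$B_k(G)=\{y\in\mathbb Z^V\mid \pi(y)\equiv k \pmod 2,\ \ \delta_y(A)\ge k\text{ for every barrier }A\}.\tag{2.5}$$

Without the term $o_y(A)$, the inequalities in (2.5) would describe the polyhedron of the Dilworth truncation of $f-k$ considered in [10]. Applying Lemma 2.1 to $y+ku$ with $u\in A$ gives

$$J_k(G)\subseteq B_k(G).\tag{2.6}$$

The barriers with one vertex show that every $y\in B_k(G)$ satisfies

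$$k\le y(v)\le d(v)-k\qquad(v\in V).\tag{2.7}$$

For $x,\tilde x\in\mathbb Z^V$, write $\tilde x-x$ as a sum of $\|\tilde x-x\|_1$ directions. These directions, counted with multiplicity, are the *steps* from $x$ to $\tilde x$. A nonempty set $J\subseteq\mathbb Z^V$ is a (constant-parity) *jump system* if, for all $x,\tilde x\in J$ and every step $s$, there is another step $t$ with $x+s+t\in J$.

We next describe linear representations. Let $\mathbb F$ be an algebraically closed field of characteristic different from two. A property holds for a *general* point of an irreducible variety if it holds on a dense open subset. For the rest of this section, $H$ is any finite set divided into parts $H_v$ $(v\in V)$. Give $\mathbb F^H\oplus\mathbb F^H$ the symmetric form

$$\langle(p,q),(p',q')\rangle=p\cdot q'+p'\cdot q .$$

A *Lagrangian* is a subspace of dimension $|H|$ on which this form vanishes. For $0\le y(v)\le|H_v|$, let $\mathcal W_y$ be the product of Grassmannians consisting of the subspaces $W=\bigoplus_vW_v$ with $W_v\subseteq\mathbb F^{H_v}$ and $\dim W_v=y(v)$. Each $\Lambda_W=W\oplus W^\perp$ is a Lagrangian. For a fixed Lagrangian $L$ put $N(W)=L\cap\Lambda_W$ and

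$$J(L)=\{y\mid N(W)=0\text{ for some }W\in\mathcal W_y\},\qquad \mathcal D(L)=\{X\subseteq H\mid N(\mathbb F^X)=0\}.\tag{2.8}$$

We use three standard facts (see [3, Chapter III] and [1]).

- **(F1)** The parity of $\dim N(W)$ is constant on $\mathcal W_y$.
- **(F2)** There is a linear form on the exterior algebra of $\mathbb F^H$ that is nonzero on the Plücker vector of $W$ exactly when $N(W)=0$.
- **(F3)** The families $\mathcal D(L)$ are exactly the *linear delta-matroids*. These are the families $\{X\mid M[X\triangle X_0]\text{ is nonsingular}\}$, where $X_0\subseteq H$ and $M[\cdot]$ denotes a principal submatrix of a skew-symmetric matrix $M$. If $X,X'$ belong to such a family and $h\in X\triangle X'$, then so does $X\triangle\{h,h'\}$ for some $h'\in X\triangle X'$ with $h'\neq h$.

A translate of a set $J(L)$ is called a *linear jump system*. We call the representation $L$ *uniform* if $\mathcal D(L)=\{X\mid\rho_X\in J(L)\}$.

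**Lemma 2.2.** *We have $J(L)=\{\rho_X\mid X\in\mathcal D(L)\}$. A general change of bases in the spaces $\mathbb F^{H_v}$, with the dual change in the second summand, makes $L$ uniform and preserves $J(L)$. Moreover, $J(L)$ is a jump system.*

*Proof.* The Plücker vector of $W\in\mathcal W_y$ is a combination of those of the spaces $\mathbb F^X$ with $\rho_X=y$. So the first statement follows from (F2). The changes of bases act transitively on each $\mathcal W_y$, and $N(W)=0$ is an open condition. This gives the second statement. For the last, take a uniform representation and apply (F3) to two sets that are nested within each $H_v$. □

## 3 The Linear Representation of Degree Sequences

We return to the signed graph $G$. Give each edge $e=\{h,h'\}$ two coordinates $\alpha_e,\beta_e$, and let $L$ consist of the vectors $(p,q)$ with

$$\begin{aligned}
&p_h=p_{h'}=\alpha_e,\quad q_h=-q_{h'}=\beta_e &&(e\text{ positive}),\\
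&p_h=q_{h'}=\alpha_e,\quad q_h=-p_{h'}=\beta_e &&(e\text{ negative}).
\end{aligned}\tag{3.1}$$

In both cases $p_hq_h=-p_{h'}q_{h'}=\alpha_e\beta_e$, so $L$ is a Lagrangian. A vector lies in $\Lambda_{\mathbb F^X}$ when $q_h=0$ for $h\in X$ and $p_h=0$ for $h\notin X$. These conditions kill both coordinates of a legal edge and exactly one coordinate of an illegal edge. By Lemma 2.2 and (F1),

$$J(L)=J(G),\qquad \dim N(W)\equiv\pi(y)\pmod 2\quad(W\in\mathcal W_y).\tag{3.2}$$

For $n\in L$, let $p_v(n)$ and $q_v(n)$ be the parts of $n$ on $H_v$. To each direction $u$ at $v$ we attach a linear map $\varphi_u$ on $L$:

$$\varphi_u=q_v\quad\text{if }u=\chi_v,\qquad\quad \varphi_u=p_v\quad\text{if }u=-\chi_v .$$

We call $W\in\mathcal W_y$ and $W'\in\mathcal W_{y+u}$ *adjacent* if one contains the other.

**Lemma 3.1.** *If $W$ and $W'$ are adjacent, then $\dim N(W')=\dim N(W)\pm1$. Moreover, let $W\in\mathcal W_y$, and let $N'$ be a hyperplane of $N(W)$ containing $N(W)\cap\ker\varphi_u$. Then $N(W')=N'$ for some $W'\in\mathcal W_{y+u}$ adjacent to $W$.*

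*Proof.* For adjacent $W$ and $W'$, the spaces $\Lambda_W$ and $\Lambda_{W'}$ meet in a hyperplane of each. A vector of $\Lambda_W\setminus\Lambda_{W'}$ is never orthogonal to a vector of $\Lambda_{W'}\setminus\Lambda_W$, so $L$ cannot contain both. Hence one of $N(W)$ and $N(W')$ contains the other with codimension at most one. By (3.2) the codimension is one.

For the second statement let $u=-\chi_v$. Choose a hyperplane $W'_v$ of $W_v$ such that $N'=\{n\in N(W)\mid p_v(n)\in W'_v\}$, and leave the other parts of $W$ unchanged. Then $N(W)\cap\Lambda_{W'}=N'$, and therefore $N(W')=N'$. For $u=\chi_v$, choose a hyperplane of $W_v^\perp$ in the same way. □

A nonzero vector $n\in L$ divides $V$ into four sets:

$$\begin{aligned}
S&=\{v\mid p_v(n)\ne0,\ q_v(n)=0\},& T&=\{v\mid p_v(n)=0,\ q_v(n)\ne0\},\\
V_0&=\{v\mid p_v(n)=0,\ q_v(n)=0\},& V_2&=\{v\mid p_v(n)\ne0,\ q_v(n)\ne0\}.
\end{aligned}$$

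Put $A(n)=(S,T)$. If both sets are empty, we take $f(A(n))=i(A(n))=y(A(n))=0$.

Call an edge *full* if $\alpha_e\beta_e\ne0$. Both ends of a full edge lie in $V_2$. Let $c$ be the number of components of the graph formed by $V_2$ and the full edges. Let $b$ be the number of edges that are not full and join $V_2$ to $V_2\cup V_0$. All these data depend only on the *pattern* of $n$, by which we mean its set $\Sigma$ of nonzero coordinates $\alpha_e,\beta_e$.

**Lemma 3.2.** *Fix a pattern $\Sigma$, with associated $A$, $b$ and $c$. Let $\mathcal X$ be the set of pairs $([n],W)\in\mathbb P(L)\times\mathcal W_y$ such that $n$ has pattern $\Sigma$ and $n\in N(W)$. If $\mathcal X$ is nonempty, then*

$$\dim\mathcal W_y-\dim\mathcal X\ \ge\ f(A)-y(A)+b-c+1.\tag{3.3}$$

*Proof.* A vector in $\Lambda_W$ satisfies $p_v\cdot q_v=0$ for all $v$. These equations say that the products $\alpha_e\beta_e$ form a circulation on the full edges, where $e=\{h,h'\}$ is directed from $h$ to $h'$. The circulation equations have rank $|V_2|-c$. So the possible points $[n]$ form a set of dimension at most $|\Sigma|-|V_2|+c-1$.

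For fixed $n$, the condition on $W_v$ has codimension $d(v)-y(v)$ for $v\in S$, codimension $y(v)$ for $v\in T$, and codimension $d(v)-1$ for $v\in V_2$. Consequently,

$$\dim\mathcal W_y-\dim\mathcal X\ \ge\ d(S)-y(A)+d(V_2)-|\Sigma|-c+1.$$

An edge inside $S\cup T$ has at most one nonzero coordinate, and it has none unless it is counted by $i(A)$. An edge meeting $V_0$ has none. Every other edge has at most one unless it is full. Thus $|\Sigma|\le i(A)+d(V_2)-b$, and (3.3) follows. □

The next lemma is the only place in the proof of the main theorem where edge-connectivity is used quantitatively.

**Lemma 3.3.** *Let $k\ge0$ and let $G$ be $\max\{k+1,2\}$-edge-connected. Let $Y\subseteq\mathcal W_z$ be irreducible and locally closed, of codimension at most $\binom{k+1}2$. Suppose that, for all $W\in Y$, the space $N(W)$ has dimension $k+1$ and every $\varphi_u$ has rank at least $k$ on it.*

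*Then the following holds for general $W\in Y$. If a nonzero $n\in N(W)$ is killed by some $\varphi_u$, then $A(n)$ is a barrier with $\delta_z(A(n))=k-1$. Moreover, a direction $t$ is harmful for $A(n)$ at $z$ exactly when $\varphi_t(n)=0$.*

*Proof.* It suffices to treat one direction $u$ at a time. We take $u=-\chi_v$; for the other sign, interchange $p$ with $q$ and $W$ with $W^\perp$ in the first part of the proof. If $\varphi_u$ is injective on a general $N(W)$, there is nothing to prove. Otherwise we shrink $Y$ so that the kernel of $\varphi_u$ on $N(W)$ is always a line $[n(W)]$ with a fixed pattern $\Sigma$. The pairs $([n(W)],W)$ form a subset $\mathcal X_0$ of the set $\mathcal X$ of Lemma 3.2, and $\dim\mathcal X_0=\dim Y$.

We first show that

$$\dim\mathcal X\ \ge\ \dim\mathcal X_0+\binom k2.\tag{3.4}$$

Consider the projection that forgets $W_v$. Since $p_v(n)=0$, its fibre in $\mathcal X$ is the whole Grassmannian $\Gamma$ of $z(v)$-dimensional subspaces of $q_v(n)^\perp$. We must show that its fibre in $\mathcal X_0$ has codimension at least $\binom k2$ in $\Gamma$.

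A tangent vector of $\Gamma$ at $W_v$ is a linear map $\theta:W_v\to q_v(n)^\perp/W_v$. Suppose that $\theta$ is tangent to the fibre in $\mathcal X_0$. Since $\dim N(W)$ is constant on $Y$, each $m\in N(W)$ has a first-order extension $m+\varepsilon\dot m$ along $\theta$, with $\dot m\in L$. Away from $v$ the vector $\dot m$ satisfies the conditions defining $\Lambda_W$. At $v$ we have

$$p_v(\dot m)\equiv\theta(p_v(m))\pmod{W_v},\qquad w\cdot q_v(\dot m)=-\theta(w)\cdot q_v(m)\quad(w\in W_v).$$

Because $L$ is a Lagrangian, we obtain for all $m,m'\in N(W)$

$$0=\langle\dot m,m'\rangle=\theta(p_v(m))\cdot q_v(m')-\theta(p_v(m'))\cdot q_v(m).\tag{3.5}$$

Let $K$ be a complement of $\mathbb Fn$ in $N(W)$. The map $p_v$ is injective on $K$, and $q_v(K)$ has dimension at least $k-1$ modulo $q_v(n)$. Hence, as $\theta$ ranges over all tangent vectors of $\Gamma$, the bilinear forms $\theta(p_v(m))\cdot q_v(m')$ on $K$ fill a space $K^*\otimes\Theta$, where $\Theta$ has codimension at most one in $K^*$. Every alternating form on $K$ is the antisymmetrization of such a form. So (3.5) imposes at least $\binom k2$ independent conditions on $\theta$. This proves (3.4).

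Write $A=A(n)=(S,T)$. From (3.3), (3.4) and the bound on the codimension of $Y$ we get

$$f(A)-z(A)+b-c+1\le k.\tag{3.6}$$

Suppose that $S=T=\emptyset$. Then $V_0$ and $V_2$ are both nonempty. The set $V_0$ and the $c$ components on $V_2$ partition $V$, and $b$ counts every edge between different parts. With $\lambda=\max\{k+1,2\}$ this gives

$$b-c+1\ \ge\ \frac{\lambda(c+1)}2-c+1\ \ge\ \lambda,$$

contrary to (3.6). Hence $A$ is a barrier.

Take $u'\in A$. The kernel of $\varphi_{u'}$ on $N(W)$ is $\mathbb Fn$. By Lemma 3.1, $k$ moves to adjacent subspaces in direction $u'$ reduce $N(W)$ to $\mathbb Fn$. Another $d(S)-z(A)-k$ moves lead to the subspace $W^\infty$ that equals $\mathbb F^{H_w}$ for $w\in S$, is zero for $w\in T$, and agrees with $W$ elsewhere. Therefore

$$\dim N(W^\infty)\le d(S)-z(A)-k+1.\tag{3.7}$$

The conditions imposed by $W^\infty$ on $S\cup T$ concern single coordinates. So $N(W^\infty)$ is the direct sum of $i(A)$ lines and of spaces $N_C$, one for each component $C$ of $A$, where $N_C$ is supported on the edges meeting $C$. By (F1), the parity of $\dim N_C$ does not change when the spaces $W_w$ $(w\in C)$ are replaced by coordinate subspaces. Hence $\dim N_C$ is odd exactly when $C$ is odd at $z$.

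Let $b_C$ and $c_C$ be the contributions of $C$ to $b$ and $c$. From (3.7) and (3.6),

$$\sum_C\dim N_C\ \le\ f(A)-z(A)-k+1\ \le\ \sum_C(c_C-b_C).\tag{3.8}$$

If $C\subseteq V_0$, then $c_C-b_C=0$. Otherwise the restriction of $n$ shows that $\dim N_C\ge1$. Since $C$ is connected, we then have $c_C-b_C\le1$, and even $c_C-b_C\le0$ if $C$ meets $V_0$.

It follows that equality holds throughout (3.8), term by term. Each component either lies in $V_0$ and has $N_C=0$, or lies in $V_2$ and has $\dim N_C=1$. The former components are even and the latter are odd. Thus $\delta_z(A)=k-1$. The harmful directions are those in $A$ and those at vertices of $V_0$, which are exactly the directions $t$ with $\varphi_t(n)=0$. □

## 4 The Dilworth Truncation of Degree Sequences

Throughout this section $k\ge0$, and $G$ is $\max\{k+1,2\}$-edge-connected.

A $k$-dimensional subspace $K\subseteq L$ is *admissible* if every $\varphi_u$ is injective on $K$ and $p_v(K)\perp q_v(K)$ for all $v$. The inclusion $K\subseteq N(W)$ means that $p_v(K)\subseteq W_v\subseteq q_v(K)^\perp$ for all $v$. If $y$ satisfies (2.7), this condition defines a product of Grassmannians in $\mathcal W_y$ of codimension

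$$\gamma_k=\sum_{v\in V}k\,(d(v)-k).$$

Note that $\gamma_k$ does not depend on $y$.

A *$k$-family* is an irreducible locally closed set $\mathcal K$ of admissible $k$-dimensional subspaces with $\dim\mathcal K\ge\gamma_k-\binom k2$. For $y$ satisfying (2.7), the variety

$$\mathcal I_y=\{(K,W)\in\mathcal K\times\mathcal W_y\mid K\subseteq N(W)\}$$

is a Grassmannian bundle over $\mathcal K$. It is therefore irreducible, and

$$\dim\mathcal I_y\ge\dim\mathcal W_y-\binom k2.\tag{4.1}$$

Let $J(\mathcal K)$ be the set of all $y$ such that $N(W)\in\mathcal K$ for some $W\in\mathcal W_y$.

**Lemma 4.1.** *For every $k$-family $\mathcal K$ we have $J(\mathcal K)\subseteq J_k(G)$. If $J(\mathcal K)$ is nonempty, it is a linear jump system.*

*Proof.* Let $W\in\mathcal W_y$ and $N(W)\in\mathcal K$. By Lemma 3.1, moves in any $k$ prescribed directions reduce $N(W)$ to zero. Hence $y\in J_k(G)$ by (3.2).

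The condition $N(W)=K$ is open on $\mathcal I_y$. So for one general $K\in\mathcal K$, the set $J(\mathcal K)$ consists of all $y$ such that $N(W)=K$ for some $W\in\mathcal W_y$. Put

$$R=\bigoplus_v\bigl(p_v(K)\oplus q_v(K)\bigr),\qquad U_v=q_v(K)^\perp/p_v(K).\tag{4.2}$$

The form vanishes on $R$, and $R^\perp/R=\bigoplus_v(U_v\oplus U_v^*)$. The image $\bar L$ of $L\cap R^\perp$ in this quotient is a Lagrangian.

The subspaces $W$ with $K\subseteq N(W)$ correspond to the choices of subspaces of dimension $y(v)-k$ in the spaces $U_v$. For such a $W$ we have $K\subseteq L\cap R\subseteq N(W)$ and

$$\bar L\cap(\Lambda_W/R)\cong N(W)/(L\cap R).$$

If $J(\mathcal K)\ne\emptyset$, it follows that $L\cap R=K$, and hence $J(\mathcal K)=J(\bar L)+(k,\dots,k)$. □

**Lemma 4.2.** *Let $\mathcal K$ be a $k$-family, $x\in J(\mathcal K)$, and $s$ a direction such that $z=x+s$ satisfies (2.7). Then there is a set $Y\subseteq\mathcal W_z$ that satisfies the hypotheses of Lemma 3.3 and for which every $N(W)$ with $W\in Y$ contains a member of $\mathcal K$.*

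*Proof.* On $\mathcal I_z$ we have $\dim N(W)\ge k+1$ by (3.2). Take $(K,W)\in\mathcal I_x$ with $N(W)=K$, and move to an adjacent $W'$ with $(K,W')\in\mathcal I_z$. Lemma 3.1 gives $\dim N(W')=k+1$. Hence this equality holds on a dense open subset of $\mathcal I_z$.

On that subset $K$ is a hyperplane of $N(W)$, so the projection to $\mathcal W_z$ has fibres of dimension at most $k$. By (4.1), its image has codimension at most $\binom k2+k=\binom{k+1}2$. Let $Y$ be a dense locally closed subset of the image. The rank condition holds because $K$ is admissible. □

**Lemma 4.3.** *Every $x\in J_k(G)$ belongs to $J(\mathcal K)$ for some $k$-family $\mathcal K$.*

*Proof.* For $k=0$ take the family consisting of the zero subspace. Let $k\ge1$ and fix a direction $s$. Since $x-s\in J_{k-1}(G)$, by induction it belongs to $J(\mathcal K')$ for a $(k-1)$-family $\mathcal K'$. Lemma 4.2, with $k-1$ in place of $k$, gives a set $Y\subseteq\mathcal W_x$ of codimension at most $\binom k2$ on which $\dim N(W)=k$.

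If some $\varphi_u$ had a kernel on $N(W)$ for general $W\in Y$, then Lemma 3.3 would give a barrier with $\delta_x=k-2$. This is excluded by (2.6). So a general $N(W)$ is admissible.

Let $\mathcal K$ be a dense locally closed subset of the set of these spaces. The map $W\mapsto(N(W),W)$ embeds a dense open part of $Y$ in $\mathcal I_x$. Hence $\dim\mathcal K+\dim\mathcal W_x-\gamma_k\ge\dim\mathcal W_x-\binom k2$. Thus $\mathcal K$ is a $k$-family, and $x\in J(\mathcal K)$. □

Lemmas 4.1 and 4.3 cover $J_k(G)$ by linear jump systems. The next lemma will allow us to show that one of them suffices.

**Lemma 4.4.** *In the situation of Lemma 4.2, there is a collection $\mathcal A_s$ of barriers $A$ with $\delta_z(A)=k-1$ that has the following properties. Harmfulness is taken at $z$.*

*(a) No direction is harmful for two members of $\mathcal A_s$.*

*(b) Every direction $t$ with $z+t\notin J(\mathcal K)$ is harmful for a member of $\mathcal A_s$.*

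*(c) If $A$ is any barrier with $\delta_z(A)=k-1$, then all directions harmful for $A$ are harmful for one and the same member of $\mathcal A_s$.*

*Proof.* Take a general $W$ in the set $Y$ of Lemma 4.2. Let $\mathcal A_s$ consist of the barriers $A(n)$ given by Lemma 3.3. Property (a) holds because the kernel of each $\varphi_t$ on $N(W)$ has dimension at most one.

If $\varphi_t$ is injective on $N(W)$, apply Lemma 3.1 to a hyperplane of $N(W)$ that belongs to $\mathcal K$. This gives $z+t\in J(\mathcal K)$, and (b) follows.

For (c), choose $u\in A$. If $\varphi_u$ were injective on $N(W)$, Lemma 3.1 would give $z+(k+1)u\in J(G)$. But $\delta(A)=-2$ at that point. So the kernel of $\varphi_u$ on $N(W)$ is a line $\mathbb Fn$, and $k$ moves in direction $u$ reduce $N(W)$ to $\mathbb Fn$. Now let $t$ be harmful for $A$. If $\varphi_t(n)\ne0$, one more move gives $z+ku+t\in J(G)$, where again $\delta(A)=-2$. Hence $\varphi_t(n)=0$, and $t$ is harmful for $A(n)$. □

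We can now prove the main theorem.

**Theorem 4.5.** *Let $k\ge0$, and let $G$ be a $\max\{k+1,2\}$-edge-connected signed graph. Then $J_k(G)=B_k(G)$, and this set is either empty or a linear jump system. More precisely, $J_k(G)=J(\mathcal K)$ for every $k$-family $\mathcal K$ with $J(\mathcal K)\ne\emptyset$.*

*Proof.* We show that

$$x\in J(\mathcal K),\quad \tilde x\in B_k(G)\quad\Longrightarrow\quad\tilde x\in J(\mathcal K).\tag{4.3}$$

For $k=0$ this gives $B_0(G)=J(G)$. Then $B_k(G)=J_k(G)$ follows from Lemma 2.1(a) and (2.6), and the remaining statements follow from (4.3) and Lemmas 4.1 and 4.3.

Given $x$ and $\tilde x$, call a vertex $v$ *idle* if $\delta_y(A)>k$ for every barrier $A$ with $v$ in its support and every integer vector $y$ lying coordinatewise between $x$ and $\tilde x$. Suppose that (4.3) fails. Choose a counterexample $(G,\mathcal K,x,\tilde x)$ that minimizes, in this order,

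1. the number of vertices,
2. the number of vertices that are not idle,
3. the number $\ell$ of steps from $x$ to $\tilde x$.

The number $\ell$ is positive and even. Below, "step" means a step from $x$ to $\tilde x$, and $v_s$ denotes the vertex of the step $s$.

For any two steps $s,t$ we have

$$x+s+t\notin J(\mathcal K),\tag{4.4}$$

since otherwise $x+s+t$ could replace $x$. For every step $s$ the vector $x+s$ satisfies (2.7), so Lemma 4.4 provides a collection $\mathcal A_s$.

**Claim.** *Let $t$ be a step, $A$ a barrier with $\delta_{x+t}(A)=k-1$, and $C$ a component of $A$ that is even at $x+t$. Then $C$ consists of a single idle vertex.*

Since $\delta_x(A)\ge k$, the vertex $v_t$ is not in $C$. By Lemma 4.4(c), both directions at every vertex of $C$ are harmful for one member of $\mathcal A_t$. The support of that member avoids $C$, because only one direction at a vertex of the support is harmful. By Lemma 4.4(a), the supports of the other members avoid $C$ as well.

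Suppose that the claim fails. We construct a signed graph $G'$ and a map $y\mapsto y'$.

- If $|C|\ge2$, identify the vertices of $C$, keeping its internal edges as loops with their signs. The new vertex receives the coordinate $y(C)$.
- If $C=\{v\}$ and $v$ is not idle, add $2M$ negative loops at $v$, for a large $M$, and increase the coordinate of $v$ by $2M$.

In both cases $G'$ has the required edge-connectivity. The map sends $J(G)$ into $J(G')$, and hence $J_k(G)$ into $J_k(G')$. A barrier whose support avoids $C$ has the same value of $\delta$ in both graphs.

In the first case, a barrier containing the new vertex has the same value as the barrier of $G$ that gives all of $C$ the sign of that vertex. In the second case, the value of a barrier containing $v$ increases by $2M$. So $B_k(G)$ is mapped into $B_k(G')$. Moreover, in the second case $v$ becomes idle and idle vertices stay idle.

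Choose a $k$-family $\mathcal K'$ for $G'$ with $x'\in J(\mathcal K')$, by Lemma 4.3. Minimality gives $\tilde x'\in J(\mathcal K')$. By Lemma 4.1 the set $J(\mathcal K')$ is a jump system, and $t$ is a step from $x'$ to $\tilde x'$. Every other step from $x'$ to $\tilde x'$ is the image of another step from $x$ to $\tilde x$. Hence there is another step $s$ with

$$(x+t+s)'\in J(\mathcal K')\subseteq B_k(G').$$

By (4.4) and Lemma 4.4(b), however, some member of $\mathcal A_t$ has value $k-2$ at $x+t+s$. Its support avoids $C$, so it has the same value in $G'$. This contradiction proves the claim.

Fix a step $s$. By (4.4) and Lemma 4.4, each of the other $\ell-1$ steps is harmful at $x+s$ for exactly one member of $\mathcal A_s$. This divides those steps into nonempty classes, which we call the *$s$-classes*.

There are at least two $s$-classes. Indeed, suppose that all the other steps were harmful for one barrier $A\in\mathcal A_s$. Passing from $x+s$ to $\tilde x$ would not decrease $y(A)$, and every odd component would remain odd. This would give $\delta_{\tilde x}(A)\le k-1$. In particular, $\ell\ge4$.

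Let $A$ be the barrier of an $s$-class, and let $t$ belong to that class. Then $\delta_{x+s+t}(A)=k-2$, which forces

$$\delta_x(A)=k,\qquad\delta_{x+t}(A)=k-1.\tag{4.5}$$

Thus $s$ is harmful for $A$ at $x+t$. By the claim, either $s\in A$, or $v_s$ is idle and $\{v_s\}$ is a component of $A$.

By Lemma 4.4(a), the first alternative holds for at most one class. Hence $v_s$ is idle. By (4.5) the first alternative then holds for no class. So $\{v_s\}$ is a component of the barrier of every $s$-class, and it is even at $x$ and odd at $x+s$. This has two consequences.

- No other step is at $v_s$, because such a step would be harmful for none of these barriers.
- Each of these barriers contains a direction at a fixed neighbour $w\ne v_s$ of $v_s$. By Lemma 4.4(a), there are therefore exactly two $s$-classes.

These conclusions hold for every step $s$.

Call a set of three steps *tied* if some barrier $A$ with $\delta_x(A)=k$ has their three vertices as singleton components, all even at $x$. We assert that

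$$t\text{ and }t'\text{ lie in the same }s\text{-class}\quad\Longleftrightarrow\quad\{s,t,t'\}\text{ is tied}.\tag{4.6}$$

If the triple is tied, Lemma 4.4(c) puts $t$ and $t'$ in one class. Conversely, let $A$ be the barrier of an $s$-class containing $t$ and $t'$. The vertices $v_t$ and $v_{t'}$ are idle, so by (4.5) they avoid the support of $A$. They therefore lie in components even at $x+s$, and these are singletons by the claim. This proves (4.6).

Since $\ell\ge4$, some $s$-class contains two steps $t$ and $t'$. Let $s'$ belong to the other $s$-class. By (4.6), neither $\{s,s',t\}$ nor $\{s,s',t'\}$ is tied. So $t$ and $t'$ both lie outside the $s'$-class of $s$. There are only two $s'$-classes, and hence $\{s',t,t'\}$ is tied. The triple $\{s,t,t'\}$ is tied as well. Thus $s$, $t'$ and $s'$ lie in one $t$-class, and $\{s,s',t\}$ is tied. This contradiction proves (4.3). □

**Remark 4.6.** The equality $J_k(G)=B_k(G)$ also follows from Tutte's factor theorem in its bidirected form [6, 20]. The new content of Theorem 4.5 is the exchange property and the linear representation.

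**Remark 4.7.** In contrast with the polyhedral theorem of [10], Theorem 4.5 does not extend to all jump systems. Let $\mathcal D$ consist of the even subsets of $\{1,\dots,7\}$ other than $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. These are the perfectly matchable sets of $K_7$ with three disjoint edges removed. Hence

$$J=\{\chi_X\mid X\in\mathcal D\}+\{-2,0,2\}^7$$

is a sum of jump systems, and so is a jump system [2]. The set $\{y\mid y+u\in J\text{ for every direction }u\}$ contains $\chi_7$ and $\chi_1+\chi_3+\chi_5$, but none of $\chi_1,\chi_3,\chi_5$. The exchange property fails for the step $-\chi_7$.

## 5 Minimum-Cost Orientations with Box Constraints

We first solve an integer flow problem whose boundary is constrained by a box and a Dilworth truncation. Each edge of a signed graph has two legal states. We give each state an integer cost, and the cost of an orientation is the sum over its edges.

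We use two known algorithms for a pair of linear delta-matroids given by matrices over a common field. A common feasible set can be found, if one exists, in polynomial time [11]. For element weights in $\{1,\dots,\Omega\}$ and a sufficiently large field, one of maximum weight can be found with high probability in a number of field operations polynomial in $\Omega$ and the size of the ground set [13, Theorem 4 and Corollary 2].

**Theorem 5.1.** *Let $k\geq 0$, and let $G_0$ and $G$ be signed graphs on the same vertex set $V$, where $G$ is $\max\{k+1,2\}$-edge-connected. Let $a,w^-,w^+\in\mathbb Z^V$, and let the edge states of $G_0$ have integer costs of absolute value at most $\Omega$. There is a randomized algorithm that finds a minimum-cost orientation $X$ of $G_0$ with*

$$w^-\le\rho_X\le w^+,\qquad \rho_X+a\in J_k(G),\tag{5.1}$$

*or reports that none exists. It runs in time polynomial in the input size and $\Omega$, and it is correct with probability at least $2/3$.*

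*Proof.* By (2.7) we may assume that $2k\le d(v)$ for all $v$, where $d$ is the degree in $G$. We describe three routines with general parameters, and afterwards replace these parameters by random ones.

*From a point to a representation.* Suppose that $x\in J_k(G)$ is known. Fix a direction $s$, and put $x_j=x-(k-j)s$ and $K_0=0$. For $j=1,\dots,k$, form $W\in\mathcal W_{x_j}$ by extending each $p_v(K_{j-1})$ with general vectors of $q_v(K_{j-1})^\perp$, and put $K_j=N(W)$. This is the construction of Lemmas 4.2 and 4.3. So $K_k$ is a general member of a $k$-family $\mathcal K$ with $x\in J(\mathcal K)$. By Theorem 4.5, the quotient construction (4.2) represents the whole of $J_k(G)$.

*Boxes and intersections.* A representation $J(L')+a'$ with parts $H'_v$ lies in the box $\prod_v[a'(v),a'(v)+|H'_v|]$, which we call its *window*. Adding an element that belongs to every feasible set, or to none, enlarges the window by one unit at its lower or upper end. In a uniform representation, contracting or deleting an element shrinks the window by one unit and intersects the jump system with the new window. If no feasible set survives, this intersection is empty, which can be seen from the matrix in (F3).

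We can therefore intersect a linear jump system with any box. By Lemma 2.2 we can then give the result, if nonempty, a uniform representation with any window containing that box. In particular, two linear jump systems can be represented uniformly with the same window. A common point is then found by [11].

*Finding a point.* Add $2k+2$ negative loops at every vertex of $G$. Take any vector of $J(G)$, add $2k+2$ to every coordinate, and add one direction if $k$ is odd. By Theorem 4.5 the result lies in the $k$-th truncation of the enlarged graph.

Now remove the added loops one at a time. Suppose that $G'$ is $G''$ with one more negative loop at $v$. For every barrier, its value at $y$ in $G''$ is the minimum of its values at $y$ and $y+2\chi_v$ in $G'$. Theorem 4.5 therefore gives

$$J_k(G'')=J_k(G')\cap\bigl(J_k(G')-2\chi_v\bigr).\tag{5.2}$$

So from a point of $J_k(G')$, the first two routines produce a point of $J_k(G'')$ or show that this set is empty. In the latter case $J_k(G)$ is empty as well, by (5.2).

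Unless they detect infeasibility, these routines represent the family of all half-edge sets of $G_0$ satisfying (5.1) as a linear delta-matroid. The orientations of $G_0$ form a second linear delta-matroid, by (3.1). In both, replace every feasible set by its symmetric difference with a fixed set containing one half-edge of each negative edge of $G_0$. Every orientation then contains exactly one half-edge of each edge. Give that half-edge the weight $\Omega+1$ minus the cost of the corresponding state, and apply [13].

It remains to choose the parameters. Each representation is computed with polynomially many field operations and zero tests. With indeterminates as parameters, all computed values are rational functions of degree at most $2^{\mathrm{poly}}$, where $\mathrm{poly}$ denotes a polynomial in the input size. A substitution gives a correct representation provided that it keeps nonzero all nonzero tested values, all divisors, and all nonzero principal minors of the final matrix. There are at most $2^{\mathrm{poly}}$ such conditions. By the Schwartz–Zippel lemma, random values from $\mathrm{GF}(3^h)$, for a sufficiently large polynomially bounded $h$, satisfy them all except with exponentially small probability. □

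We apply this to connectivity. A *directed trail* of an orientation $X$ is a trail that, on each passage through a vertex, uses one half-edge in $X$ and one outside $X$. An end of the trail is *inward* if its half-edge belongs to $X$, and *outward* otherwise.

Fix a root $r\in V$. We call $X$ *$k$-connected* if the following holds for every $v\ne r$ and for each of the two kinds of ends: there are edge-disjoint directed trails with altogether exactly $k$ ends at $v$, all of that kind, and with all other ends at $r$. A trail with both ends at $v$ counts twice.

For $k=1$, this says that every $v\ne r$ is reached from $r$ by a directed trail ending inward and by one ending outward. If all edges are positive, every directed trail has one end of each kind, and the definition becomes the usual $k$-arc-connectivity.

Reversing a directed trail changes in-degrees only at its ends. Conversely, the edges on which two orientations differ split into directed trails, by pairing inward with outward half-edges at each vertex. Hence $X$ is $k$-connected exactly when, for every direction $u$ not at $r$,

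$$\text{some orientation }X'\text{ satisfies }\rho_{X'}=\rho_X+ku\ \text{ on }V\setminus\{r\}.\tag{5.3}$$

Let $G^r$ be $G$ with $2M$ additional negative loops at $r$, where $M=d(r)+k+1$. Put $a=2M\chi_r$ if $k$ is even, and $a=(2M+1)\chi_r$ if $k$ is odd.

**Lemma 5.2.** *Let $k\ge1$ and let $G$ be $(k+1)$-edge-connected. An orientation $X$ of $G$ is $k$-connected if and only if $\rho_X+a\in J_k(G^r)$.*

*Proof.* Put $y=\rho_X+a$, so that $\pi(y)\equiv k$. The added loops can contribute any even number from $0$ to $4M$ to the in-degree of $r$. Hence $y+ku\in J(G^r)$ always holds for $u=\pm\chi_r$, and for every other direction it is equivalent to (5.3). If it holds for all $u$, then $y\in B_k(G^r)$ by Lemma 2.1, and $y\in J_k(G^r)$ by Theorem 4.5. The converse follows from (2.2). □

**Corollary 5.3.** *For integer costs of absolute value at most $\Omega$, the following problems can be solved in randomized time polynomial in the input size and $\Omega$. This includes deciding feasibility.*

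*(a) Find a minimum-cost $k$-connected orientation with prescribed lower and upper bounds on the in-degrees, in a $(k+1)$-edge-connected signed graph. Here $k\ge1$ is part of the input.*

*(b) Find a minimum-cost $1$-connected orientation of an arbitrary signed graph.*

*Proof.* For (a), combine Lemma 5.2 with Theorem 5.1.

For (b), a disconnected graph has no such orientation, and a connected graph without bridges is covered by (a). Otherwise choose a bridge $e=vw$ whose side $F$ not containing $r$ is minimal, with $w\in F$. Then $G[F]$ is $2$-edge-connected.

A trail uses $e$ at most once. So $X$ is $1$-connected exactly when its restriction to $G-F$ is $1$-connected with root $r$, and its restriction to $G[F]+e$ is $1$-connected with root $v$. Let $X_F$ be the restriction of $X$ to $G[F]$. By parity, a reorientation of $G[F]+e$ that changes the in-degrees on $F$ by one direction must reverse $e$. The second condition is therefore

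$$\rho_{X_F}\pm\chi_w\in J_1(G[F]),$$

with the plus sign when $e$ points into $w$. Solve this problem by Theorem 5.1 for both states of $e$, keep the cheaper solution including the cost of $e$, and continue with $G-F$. □

For an all-positive graph the hypothesis in (a) is no restriction, since a $k$-arc-connected orientation requires $2k$-edge-connectivity. Our last result shows that this classical condition is sufficient for every choice of signs. The proof follows Lovász's splitting-off proof of Nash-Williams' theorem (see [9]), with Theorem 4.5 supplying the final step.

**Theorem 5.4.** *For $k\ge1$, every $2k$-edge-connected signed graph has a $k$-connected orientation with respect to any root $r$.*

*Proof.* We use induction on the number of edges. The case of one vertex is trivial. If some edge can be deleted without destroying $2k$-edge-connectivity, orient the remaining graph by induction and that edge arbitrarily.

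Otherwise $G$ is minimally $2k$-edge-connected. Such a graph has at least two vertices of degree $2k$, so it has one, $w$, different from $r$. By Lovász's splitting-off theorem, the edges at $w$ can be paired so that replacing each pair by a single edge gives a $2k$-edge-connected graph $G'$ on $V\setminus\{w\}$. Both facts can be found in [9]. Make a new edge positive exactly when the two edges it replaces have the same sign. Every orientation of $G'$ then lifts to an orientation of $G$ with in-degree $k$ at $w$ and the same in-degrees elsewhere.

Let $X$ be the lift of a $k$-connected orientation of $G'$, and put $y=\rho_X+a$. Condition (5.3) holds for all directions not at $w$ or $r$. As in Lemma 5.2, it follows that $\delta_y(A)\ge k$ in $G^r$ for every barrier whose support is not $\{w\}$.

If the support of $A$ is $\{w\}$, then $f(A)-y(A)=k$. The graph $G-w$ is connected, since otherwise one of its components would be joined to $w$ by at most $k$ edges. So $\delta_y(A)$ is $k-1$ or $k$, and Lemma 2.1(b) shows that it is $k$. Hence $y\in B_k(G^r)=J_k(G^r)$, and $X$ is $k$-connected by Lemma 5.2. □

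**Remark 5.5.** We do not know whether the edge-connectivity hypothesis of Theorem 4.5 can be dropped for $k\ge2$. We also have not obtained a deterministic algorithm or a min-max formula for the problem of Theorem 5.1.
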